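# An $O(\sqrt{\log\log k})$-Approximation for Unsplittable Flow on a Path with Bags or a Monotone Submodular Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Unsplittable Flow on a Path* (UFP) asks for a most valuable subset of $n$ tasks, each with a subpath and a demand, that fits under the edge capacities of a path. In bagUFP the tasks are weighted and grouped into $h$ bags, and each bag may contribute only one task. Grandoni, Ingala and Uniyal [WAOA'15] gave an $O(\log n/\log\log n)$ approximation for bagUFP. For the more general problem of UFP with a monotone submodular objective, Adamaszek et al. [IPCO'16] gave an $O(\log n)$ approximation. We improve both bounds with randomized polynomial-time algorithms:

- For UFP with a monotone submodular objective, given by a value oracle, we obtain an expected $O(\sqrt{\log\log k})$ approximation, where $k\le n$ is the number of tasks in an optimal solution.
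- For bagUFP we obtain an expected $O(\sqrt{\log\log h})$ approximation, however many tasks the bags contain. The same ratio holds for linear weights under any matroid constraint of rank $h$.

Demands and capacities are arbitrary, and no resource augmentation is used.

## 1 Introduction

An instance of *Unsplittable Flow on a Path* (UFP) consists of a path with $m$ edges, positive integer capacities $u_e$, and a set $T$ of $n$ tasks. Task $i$ has a subpath $P_i$, viewed as a set of edges, a demand $d_i\in\mathbb N^+$ and a weight $w_i\in\mathbb N^+$. A set of tasks is *feasible* if, on every edge $e$, the demands of its tasks using $e$ sum to at most $u_e$. One looks for a feasible set of maximum weight. This problem admits a PTAS [13].

In *bagUFP*, $T$ is partitioned into $h$ bags, and a solution takes at most one task from each. A bag typically lists the ways to execute one job. In *UFP with Time Windows* (twUFP), for example, it lists the positions of the job in its window. The problem bagUFP is APX-hard [19]. Chakaravarthy et al. [7] gave an $O(\log n)$ approximation, and a constant one under the No-Bottleneck Assumption (NBA) $\max_i d_i\le\min_e u_e$. Grandoni, Ingala and Uniyal [12] improved the general ratio to $O(\log n/\log\log n)$, and obtained a constant for uniform weights. To our knowledge this is still the best published polynomial-time ratio for both bagUFP and twUFP; see [2, 10]. For twUFP there is also a quasi-polynomial-time $2+\varepsilon$ approximation with resource augmentation [2]. Later progress on the related rectangle packing problem, such as [8], concerns linear objectives without bags.

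In *submodular UFP* (subUFP) the weights are replaced by a monotone submodular function $f:2^T\to\mathbb N$ with $f(\emptyset)=0$, given by a value oracle. Chekuri, Vondrák and Zenklusen [9] gave a constant approximation under NBA. Without NBA, the best published ratio that we know of is the $O(\log n)$ of Adamaszek, Chalermsook, Ene and Wiese [1].

### 1.1 Our Contribution

Our main result is the following (see Section 3).

**Theorem 1.** *There is a randomized polynomial-time algorithm for subUFP whose output $A$ is feasible and satisfies $f(OPT)\le O(\sqrt{\log\log k})\cdot\mathbb E f(A)$ for every $k\ge4$ and every feasible set $OPT$ of at most $k$ tasks.*

Bag constraints can be moved into the objective, by counting only the heaviest selected task of each bag. This yields our second result.

**Theorem 2.** *There is an expected $O(\sqrt{\log\log h})$ approximation for bagUFP with at most $h$ bags ($h\ge4$), hence for twUFP with at most $h$ jobs. The same holds for UFP with linear weights and one matroid constraint of rank at most $h$, given by an independence oracle.*

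These guarantees compare with the integral optimum. They do not bound the integrality gap of the LP in [12].

The core of the proof is a packing problem on trees of depth $D$, which we approximate within $O(\sqrt{\log D})$ in Section 2. We take $C\approx\sqrt{\log D}$ copies of a fractional solution and classify their mass at each node in two ways: into $O(C)$ *lanes* of constant mass, and into $O(\log D/C)$ *eras*. As long as lane and era stay fixed, we round from the top down. This rounding loses a factor $O(C)$, which the $C$ copies compensate. Lanes and eras are monotone in the same order, so the number of feasible sets needed to cover the sample depends on their *sum* $C+\log D/C$ rather than their product.

Section 3 reduces subUFP to this problem with $D=O(\log k)$. Like [12], we start from the top-drawn rectangles of Bonsma, Schulz and Wiese [3]. We then dissect the path in a way adapted to a fractional solution, and use independent sampling for the tasks that do not fit the dissection.

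Several ingredients come from earlier work. Top-down rounding, and grouping its levels by halvings of the LP value, are due to Garg, Konjevod and Ravi [11]. Our rounding procedures also return a linear upper bound on $f$ of the type in [15], which guides the next fractional solution. Such round-or-cut schemes for submodular objectives appear in Buchbinder, Naor and Wajc [4] and, for orienteering, in Rohwedder and Zenklusen [16]. Lemma 1 is the usual analysis of contention resolution [9]. Our lanes and coloring rule are related to the interval colorings of [5, 14]. Section 3 uses heavy paths [18] and the symmetry of max point-tolerance graphs [6].

We write $f(A\mid B)=f(A\cup B)-f(B)$. Logarithms are binary, and each node of a tree is its own ancestor and descendant. Values of $f$ have polynomial bit length. We treat Bernoulli and Poisson samples as exact; simulating them with exponentially small error affects only the constants.

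## 2 An $O(\sqrt{\log D})$-Approximation for Tree Packing

In *Tree Packing* we are given a rooted forest with ordered children, a set of items, and a monotone submodular function $f$ on the items, as above. Node $v$ has depth $\delta(v)\le D$, where $D\ge2$ and roots have depth $0$. Item $j$ has a *home* node $v_j$, a nonempty set $ch(j)$ of consecutive children of $v_j$, a subset $cl(j)\subseteq ch(j)$, and a *start* $a_j\in\{0,\dots,\delta(v_j)\}$. It *covers* the descendants of the nodes in $ch(j)$ and *closes* the descendants of the nodes in $cl(j)$. Two distinct items *conflict* if they can be named $i,j$ so that

- $v_i=v_j$ and $ch(i)\cap ch(j)\neq\emptyset$, or
- $i$ closes $v_j$, or
- $i$ covers $v_j$ and $\delta(v_i)\ge a_j$.

We want a conflict-free set maximizing $f$.

**Theorem 3.** *There is an expected $O(\sqrt{\log D})$ approximation for Tree Packing.*

We begin with two standard tools, which Section 3 uses as well.

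**Lemma 1.** *Let $g$ be monotone submodular with $g(\emptyset)=0$. Let sets $Q_1,\dots,Q_N$ be present independently with probabilities $p_1,\dots,p_N$, and let $S$ be the union of the present sets.*

*(a) We have $\sum_i p_i\,\mathbb E g(Q_i\mid S)\le\mathbb E g(S)$.*

*(b) For each $i$ and $j\in Q_i$, let $E_{ij}$ be an event of probability at least $\beta$. Suppose that its conditional probability, given which sets are present, does not depend on the presence of $Q_i$ and does not increase when more sets are present. Let $S'$ consist of the elements $j$ such that $E_{ij}$ holds for some present $Q_i\ni j$. Then $\mathbb E g(S')\ge\beta\,\mathbb E g(S)$.*

*Proof.* Order each $Q_i$, and let $S_{<i}$ be the union of the present sets of index less than $i$. Let $\gamma_{ij}$ be the marginal value of $j$ given $S_{<i}$ and the elements preceding $j$ in $Q_i$. Then
$$\mathbb E g(S)=\sum_i p_i\,\mathbb E g(Q_i\mid S_{<i})=\sum_i p_i\sum_{j\in Q_i}\mathbb E\gamma_{ij},$$
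which implies (a). By submodularity, $g(S')$ is at least the sum of $\gamma_{ij}$ over the pairs for which $Q_i$ is present and $E_{ij}$ holds. Both $\gamma_{ij}$ and the conditional probability of $E_{ij}$ are nonincreasing in the presence of the other sets. By Harris' inequality they are positively correlated, which gives (b). □

**Lemma 2.** *Suppose that every singleton is feasible, and let $F=\max_j f(j)$. Let $\mathcal P\subseteq[0,1]^N$ be an explicitly given polytope, and let $x^*\in\mathcal P$ and $V\ge 0$ be unknown. Suppose that a randomized polynomial-time procedure maps each $x\in\mathcal P$ to a feasible set $A$ and a vector $r\in[0,BF]^N$, with $B$ polynomially bounded, such that*
$$V\le\rho\,\mathbb E f(A)+\mathbb E[r\cdot(x^*-x)].\tag{1}$$
*Then polynomially many calls yield a feasible set $A'$ with $V\le(\rho+1)\,\mathbb E f(A')$.*

*Proof.* We may assume $F>0$. Run $M=(2NB)^2$ rounds with $\eta=1/(BF\sqrt M)$. In round $t$, call the procedure on the Euclidean projection $x_t$ of $\eta\sum_{s<t}r_s$ onto $\mathcal P$, obtaining $A_t$ and $r_t$. The regret bound for lazy online gradient ascent [17, Chapter 2] states that, for every sequence of vectors $r_t$,
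$$\sum_t r_t\cdot(x^*-x_t)\le\frac{\|x^*\|^2}{2\eta}+\eta\sum_t\|r_t\|^2.$$
The right-hand side is at most $2NBF\sqrt M=MF$. Average (1) over the rounds, and let $A'$ be the best of the sets $A_t$ and the singletons. □

The projections are convex quadratic programs. In our applications the entries of $r$ have a small common denominator, so the whole process takes polynomial time.

**The relaxation.** Fix an optimal solution $OPT$. If no item of $OPT$ closes $v$, the *state* of $v$ is $1+\max\delta(v_i)$ over the items $i\in OPT$ covering $v$, or $0$ if there are none. For $j\in OPT$, the node $v_j$ has a state $s\le a_j$, and all its ancestors of depth at least $s$ have the same state.

We use a variable $y_{v,s}\ge0$, for $0\le s\le\delta(v)$, to indicate that $v$ has state $s$. We use a variable $z_{j,s}\ge0$, for $0\le s\le a_j$, to indicate that $j$ is selected and $v_j$ has state $s$; for $s>a_j$ we put $z_{j,s}=0$. We require $y_{v,0}=1$ at the roots and, for each child $c$ of a node $v$,
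$$y_{c,s}=y_{v,s}-\sum_{j:\,c\in ch(j)}z_{j,s}\quad(s\le\delta(v)),\qquad y_{c,\delta(c)}=\sum_{j:\,c\in ch(j)\setminus cl(j)}\ \sum_s z_{j,s}.\tag{2}$$
The solution $OPT$ defines an integral point $x^*$ of this polytope. By induction on the depth, every point satisfies
$$\sum_s y_{v,s}+\sum_{j\text{ closes }v}\ \sum_s z_{j,s}=1.\tag{3}$$
From now on we fix a point $x=(y,z)$ and construct the procedure required by Lemma 2.

**Tokens and phases.** Let $C=\lceil\sqrt{\log(D+1)}\rceil$. A *token* is a pair $\tau=(s,\theta)$ with $\theta\in\{1,\dots,C\}$. It exists at the nodes $v$ with $\delta(v)\ge s$, where its *mass* is $y_{v,s}$. Lexicographically smaller tokens are called *older*. Let $q_v(\tau)\in[0,C]$ be $C$ minus the total mass at $v$ of the tokens older than $\tau$. At $v$, the token has
$$\textit{lane }\ \lfloor q_v(\tau)\rfloor,\qquad \textit{era }\ \Big\lfloor\frac{\log(\delta(v)-s+1)}{C}\Big\rfloor,\qquad \textit{rank }\ \varphi_v(\tau)=1+\text{lane}+\text{era}\le2C+1.$$
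A *phase* $W$ is a token $\tau=(s,\theta)$ together with a maximal connected set of nodes on which $\tau$ exists and has constant rank. Let $w$ be its topmost node. For the descendants $v$ of $w$, put
$$\hat y^W_v=y_{v,s}+4^{-C}y_{w,s}.$$

**Lemma 3.** *(a) Neither the lane nor the era decreases when $v$ is replaced by a child, or $\tau$ by an older token.*

*(b) For every $v$ and $\varphi$, the values $\hat y^W_v$ of the phases $W\ni v$ of rank $\varphi$ sum to at most $3$.*

*Proof.* By (2), the mass of a token never increases down the tree. This and the definitions give (a).

By (a), the tokens of rank $\varphi$ at $v$ are consecutive and share their lane and era. The total mass of all but the youngest is a difference of two values $q_v$ in the same lane, so it is less than $1$. Hence the terms $y_{v,s}$ contribute at most $2$.

Let $L=2^{C\cdot\text{era}}$. These tokens satisfy $L\le\delta(v)-s+1<2^CL$. So their values $s$ lie in at most $2^C$ ranges $[s_0,s_0+L-1]$, each beginning at one of these values. Fix a range, and let $v'$ be the ancestor of $v$ at depth $s_0+L-1$. The era is constant on a phase. Hence, for a token in this range, the top $w$ of its phase has $\delta(w)\ge s+L-1\ge\delta(v')\ge s$, and so $y_{w,s}\le y_{v',s}$. By (3), these values sum to at most $C$ over the tokens in the range. The terms $4^{-C}y_{w,s}$ therefore contribute at most $4^{-C}2^CC\le1$. □

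**Rounding one phase.** Fix a phase $W$ with token $(s,\theta)$, top $w$, and $y_{w,s}>0$. Write $\hat y_v=\hat y_v^W$, and consider only items with home in $W$. Draw the following independent bits. Item $j$ gets a bit $X_j$, equal to $1$ with probability $z_{j,s}/(2\hat y_{v_j})$. Call a child $c$ of $v\in W$ *free* if $X_j=0$ whenever $c\in ch(j)$. By (2),
$$\Pr[c\text{ free}]\ge1-\tfrac12(1-\hat y_c/\hat y_v)\ge\max\{\tfrac12,\ \hat y_c/\hat y_v\}.$$
If $c\in W$, it gets a bit $Y_c$, equal to $1$ with probability $(\hat y_c/\hat y_v)/\Pr[c\text{ free}]$.

These bits define a *particle*. It visits $w$. It visits a child $c\in W$ of a visited node if $c$ is free and $Y_c=1$. It selects $j$ if $v_j$ is visited, $X_j=1$, and $X_i=0$ for every other item $i$ such that $ch(i)$ contains the first node of $ch(j)$. Let $Q$ be the set of selected items. Then
$$\Pr[v\text{ visited}]=\frac{\hat y_v}{\hat y_w}\quad(v\in W),\qquad \frac{z_{j,s}}{4\hat y_w}\le\Pr[j\in Q]\le\frac{z_{j,s}}{2\hat y_w}.\tag{4}$$
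Selected items with the same home have disjoint sets $ch$, and no visited node is covered by a selected item. Consequently, each node is covered by at most one item of $Q$.

Let $OPT_W$ be the set of items of $OPT$ whose home is in $W$ and has state $s$.

**Lemma 4.** *Given a monotone submodular $g$ with $g(\emptyset)=0$, we can sample in polynomial time a linear form $\Lambda_W$ such that $g(OPT_W)\le\Lambda_W(x^*)$ always holds, and*
$$\mathbb E\Lambda_W(x)\le16C\,\hat y_w\,\mathbb E g(Q).$$
*Its coefficients are marginal values of $g$.*

*Proof.* Declare $w$ a *checkpoint* of generation $0$. Going down, declare $c\in W$ a checkpoint if $\hat y_c<\hat y_\pi/2$, where $\pi$ is the nearest checkpoint strictly above $c$. We then call $c$ a *successor* of $\pi$ and place it in the next generation. Since $\hat y_c\ge2^{-2C-1}\hat y_w$, there are at most $2C+1$ generations. The *stretch* of $\pi$ consists of the nodes of $W$ whose nearest checkpoint ancestor is $\pi$.

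Let $Q_\pi$ be the set selected when the particle is started at $\pi$. Define
$$U_\pi=\{j:\ v_j\text{ in the stretch of }\pi,\ X_j=1\}\ \cup\bigcup_{\alpha\text{ successor of }\pi,\ Y_\alpha=1}Q_\alpha .$$
Clearly $Q_\pi\subseteq U_\pi$. We claim that every monotone submodular $g'$ with $g'(\emptyset)=0$ satisfies
$$\mathbb E g'(U_\pi)\le4\,\mathbb E g'(Q_\pi).\tag{5}$$
Condition on the sets $Q_\alpha$ of the successors. Then $U_\pi$ is a union of independently present sets. A present $Q_\alpha$ is contained in $Q_\pi$ if the parent of $\alpha$ is visited from $\pi$ and $\alpha$ is free. A present item $j$ is in $Q_\pi$ if its home is visited from $\pi$ and no other item with bit $1$ uses the first node of $ch(j)$. In both cases we need two independent events, each of probability at least $1/2$. They do not involve the presence bit of the set itself, and other presence bits can only harm them. So (5) follows from Lemma 1(b).

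Now sample an independent copy $\tilde U_\pi$ of each $U_\pi$. For a checkpoint $\alpha$, let $H_\alpha$ be the union of the $\tilde U_\pi$ over the checkpoints strictly above $\alpha$. For an item $j$, let $H_j$ be their union over the checkpoint ancestors of $v_j$. Define
$$\Lambda_W(y,z)=\sum_{\alpha}g(\tilde U_\alpha\mid H_\alpha)\,y_{\alpha,s}+\sum_j g(j\mid H_j)\,z_{j,s}.$$
Every checkpoint ancestor $\alpha$ of the home of an item in $OPT_W$ has state $s$. Add the sets $\tilde U_\alpha$ of these checkpoints from the top down, and then the items of $OPT_W$. Monotonicity and submodularity give $g(OPT_W)\le\Lambda_W(x^*)$.

To bound $\mathbb E\Lambda_W(x)$, fix a checkpoint $\alpha$ with checkpoint ancestors $w=\pi_0,\dots,\pi_t=\alpha$. Whether $\alpha$ is visited depends only on the bits $Y_c$ on the path to $\alpha$ and the bits $X_j$ of the items covering $\alpha$. For each $i<t$, remove from $U_{\pi_i}$ the set $Q_{\pi_{i+1}}$ and the items covering $\alpha$. The reduced sets, the set $Q_\alpha$, and the event that $\alpha$ is visited depend on pairwise disjoint sets of bits. When $\alpha$ is visited, $Q\setminus Q_\alpha$ lies in the union of the reduced sets. Resampling the removed parts turns this union into a superset distributed as $H_\alpha$. Hence
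$$\mathbb E[g(Q_\alpha\mid Q\setminus Q_\alpha)\mid\alpha\text{ visited}]\ge\mathbb E g(Q_\alpha\mid H_\alpha)\ge\tfrac14\,\mathbb E g(\tilde U_\alpha\mid H_\alpha),$$
where the last step is (5) for $g'=g(\cdot\mid H_\alpha)$.

The visited checkpoints of one generation have disjoint sets $Q_\alpha\subseteq Q$. So their values $g(Q_\alpha\mid Q\setminus Q_\alpha)$ sum to at most $g(Q)$. By (4) and $y_{\alpha,s}\le\hat y_\alpha$, each generation contributes at most $4\hat y_w\mathbb E g(Q)$ to $\mathbb E\Lambda_W(x)$.

The same coupling applies to the event $j\in Q$. We use the checkpoint ancestors of $v_j$, and also remove all items using the first node of $ch(j)$. This gives $\mathbb E[g(j\mid Q\setminus\{j\})\mid j\in Q]\ge\mathbb E g(j\mid H_j)$. By (4) and $\sum_{j\in Q}g(j\mid Q\setminus\{j\})\le g(Q)$, the items contribute at most $4\hat y_w\mathbb E g(Q)$. Finally, $4(2C+1)+4\le16C$. □

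If $y_{w,s}=0$, we take $\Lambda_W=\sum_{j:v_j\in W}g(j)z_{j,s}$ instead. This is at least $g(OPT_W)$ at $x^*$, and it vanishes at $x$.

**Combining the phases.** For each phase $W$, draw a Poisson number of independent particles, with mean $\hat y^W_w/20$. An *outcome* $\omega$ consists of a phase, a set of visited nodes and a selected set $Q_\omega$. It is *present* if some particle produces it. Let $\nu_\omega\le1/10$ be the expected number of such particles. By Poisson splitting, outcomes are present independently, with probabilities $p_\omega=1-e^{-\nu_\omega}\in[\nu_\omega/2,\nu_\omega]$. Let $S$ be the union of the sets $Q_\omega$ of the present outcomes.

**Lemma 5.** *We can compute a conflict-free set $A\subseteq S$ with $\mathbb E f(S)\le2(3C+1)\,\mathbb E f(A)$.*

*Proof.* Consider a pair $(\omega,j)$ with $\omega$ present and $j\in Q_\omega$. Let $\tau=(s,\theta)$ and $\varphi$ be the token and rank of its phase, and let $v=v_j$. We *keep* the pair unless one of the following occurs.

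1. Another present outcome of rank $\varphi$ visits $v$.
2. More than $C$ other present outcomes select an item closing $v$.
3. For some $t\ge1$, at least $t$ present outcomes with tokens older than $\tau$ select an item $i$ that covers $v$ and has $\delta(v_i)\ge s$ and $\varphi_{v_i}(\tau)\ge\varphi-t$.

Event 1 has probability at most $3/20$, by (4) and Lemma 3(b). The count in event 2 has expectation at most $C/40$, by (3) and (4), so this event has probability at most $1/40$.

For event 3, fix $t$. Let $v'$ be the highest ancestor of $v$ at which $\tau$ exists and has rank at least $\varphi-t$. By Lemma 3(a), the lanes of $\tau$ at $v'$ and $v$ differ by at most $t$. By (2) and (4), the expected count is at most
$$\frac1{40}\sum_{(s',\theta')\text{ older than }\tau}\ \ \sum_{i\text{ covers }v,\ \delta(v_i)\ge\delta(v')}z_{i,s'}=\frac{q_v(\tau)-q_{v'}(\tau)}{40}\le\frac{t+1}{40}\le\frac t{20}.$$
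By independence, the count reaches $t$ with probability at most $(t/20)^t/t!\le(e/20)^t$. These bounds sum to less than $0.16$.

Thus the pair is kept with probability at least $1/2$, by a rule that is nonincreasing in the presence of the other outcomes. By Lemma 1(b), the items of the kept pairs have expected value at least $\mathbb E f(S)/2$. It remains to color the kept pairs with $3C+1$ colors so that conflicting items get different colors. We then return the best color class.

Each node has an ordered list of colors; at a root it contains all $3C+1$ colors. A kept pair of rank $\varphi$ takes the $\varphi$-th color in the list of its home. The list of a child $c$ is obtained from that of its parent in two steps. First, move to the front the colors of the kept pairs $(\omega,j)$ with $c\in ch(j)$. Second, delete the colors of those with $c\in cl(j)$. Each outcome covers a node at most once. So, by rule 2, at most $C$ colors are missing at the home of a kept pair, and its color is well defined.

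Two kept pairs with the same home and color have the same rank. By rule 1 they come from the same outcome, so they do not conflict. Conflicts of the second type are excluded by the deletions.

For the third type, fix a kept pair $(\omega,j)$ with $\tau,s,\varphi,v$ as above. For $s\le d\le\delta(v)$, let $c_d$ be the ancestor of $v$ at depth $d$. Let $\mathcal K_d$ be the set of kept pairs with home $c_d$ whose item covers $v$. Since $s\le a_j$, it suffices to show that $(\omega,j)$ avoids the colors of all these sets. Put
$$t_d=\max\{1,\ \varphi-\varphi_{c_d}(\tau)\},$$
and let $o_d$ be the number of pairs in $\mathcal K_d$ whose token is older than $\tau$.

Any other pair of $\mathcal K_d$ has rank at most $\varphi_{c_d}(\tau)\le\varphi$, by Lemma 3(a). Its rank cannot equal $\varphi$. Indeed, $c_d$ would then lie in the phase of $\omega$ and be visited by $\omega$. The pair does not come from $\omega$, since no item of $Q_\omega$ covers $v$, so rule 1 would have discarded it. Its rank is therefore at most $\varphi-t_d$.

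Let $M_d$ be the last position in the list of $c_d$ that holds a color of $\mathcal K_s\cup\dots\cup\mathcal K_{d-1}$, or $0$ if there is none. Moving a color to the front from within a prefix preserves that prefix as a set. Moving any other color extends the prefix by one, and deletions only help. Hence $M_{d+1}\le\max\{M_d,\varphi-t_d\}+o_d$. So either $M_{\delta(v)}=0$, or
$$M_{\delta(v)}\le\varphi-t_d+\sum_{d'\ge d}o_{d'}\quad\text{for some }d.$$
The pairs counted in this sum come from distinct outcomes, and rule 3 counts all of them for $t=t_d$. The sum is therefore less than $t_d$. Thus $M_{\delta(v)}<\varphi$, as required. □

*Proof (of Theorem 3).* Sample $S$ and compute $A$ by Lemma 5. With fresh randomness, sample the forms $\Lambda_W$ for $g=f(\cdot\mid S)$. Let $r$ be the coefficient vector of $\frac1C\sum_W\Lambda_W$. For each $\theta$, the sets $OPT_W$ of the phases with this $\theta$ partition $OPT$. Hence
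$$f(OPT)\le f(S)+\frac1C\sum_W f(OPT_W\mid S)\le f(S)+r\cdot x^*.$$
By Lemma 4 and Lemma 1(a),
$$\mathbb E[r\cdot x]\le16\cdot20\sum_\omega\nu_\omega\,\mathbb E f(Q_\omega\mid S)\le640\,\mathbb E f(S).$$
So (1) holds with $V=f(OPT)$ and $\rho=641\cdot2(3C+1)$. The entries of $r$ are at most the value of the set of all items, and Lemma 2 applies. □

## 3 An Improved Approximation for subUFP and bagUFP

For an interval $Z$ of edges, let $u(Z)=\min_{e\in Z}u_e$. Put $b_j=u(P_j)$ and $\ell_j=b_j-d_j$, and discard the tasks with $\ell_j<0$. The *top-drawn rectangle* of $j$ is $R_j=P_j\times(\ell_j,b_j]$. Two tasks *overlap* if their rectangles intersect, and a set with no overlapping pair is *independent*. Independent sets are feasible [3]. Most of this section proves the following lemma.

**Lemma 6.** *Given $k\ge4$, we can compute in randomized polynomial time an independent set $A$ such that $f(I)\le O(\sqrt{\log\log k})\,\mathbb E f(A)$ for every independent set $I$ with $|I|\le k$.*

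**The relaxation.** We use variables $x_j,x_{ij}\in[0,1]$ for tasks $i\ne j$, with the constraints
$$\sum_jx_j\le k,\qquad\sum_{j:\,p\in R_j}x_j\le1,\qquad\sum_{j\ne i:\,p\in R_j}x_{ij}\le x_i\tag{6}$$
for all tasks $i$ and points $p$. It is enough to impose them at the points $(e,b_j)$. Fix $I$ as in the lemma. It defines a point $x^*$, in which $x^*_j$ indicates $j\in I$ and $x^*_{ij}$ indicates $i,j\in I$. We again fix an arbitrary point $x$ and aim for (1). We call $x_j$ the *mass* of $j$.

We will redraw some tasks. A *view* is a set of tasks with top-drawn rectangles over some capacitated path, with integer data, such that:

- tasks that overlap in the view also overlap originally;
- every independent set of the view can be split efficiently into two originally independent sets.

The original drawing is a view. Pairwise intersecting rectangles have a common point, so (6) holds in every view. Also, the tasks of $I$ are independent in every view. When we work in a view, the notation $P_j,\ell_j,b_j,R_j,u$ refers to that view.

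We distribute the tasks among two kinds of subproblems.

- A *tree subproblem* is a Tree Packing instance of depth $O(\log k)$. Its items are tasks of a view, and its conflict-free sets are independent in that view.
- A *sparse class* is an ordered set of tasks of a view, where each task $j$ has a *rate* $\xi_j$ that is a sum of LP variables. We require that, at $x$, the rates of $j$ and of the earlier tasks overlapping $j$ sum to at most $6$. The class *captures* those of its tasks $j\in I$ with $\xi_j(x^*)\ge1$.

Unless stated otherwise, $\xi_j=x_j$, so that the class captures all its tasks from $I$.

**Dissections.** Let
$$\Delta=\lceil\log_{3/2}(16k)\rceil,\qquad K=1+\lceil\log_{3/2}(16\Delta^2)\rceil.$$
A *dissection* of a view is a tree of intervals with levels $0,\dots,\Delta+2K$. The root is the whole path, and the children of a node partition it. A single edge has itself as its only child. The *cell* of $j$ is the deepest node containing $P_j$, and $\lambda(j)$ is its level. Task $j$ is *deep* if $\lambda(j)\ge\Delta$. Otherwise, with $Z$ its cell, it is *tall* if $\ell_j<u(Z)$ and *flat* if not. A task *cuts* a node if its path meets the node without containing it. The dissection is *good* if:

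- **(G1)** the tasks whose paths lie inside any one node of level $\Delta$ have mass at most $1$;
- **(G2)** for each node, the tall tasks that cut it and have their cell at least $K$ levels higher have mass at most $\Delta^{-2}$.

A *splitting rule* partitions an interval with weighted edges into single edges and intervals that each carry at most half of the weight.

**Lemma 7.** *Given a polynomial-time splitting rule and at most two views with the same edge set, we can use the rule to build a dissection that is good for these views.*

*Proof.* We place weighted marks on edges, and split each node according to its marks. Initially, in each view, each task $j$ puts a mark of weight $x_j/k$ on its first edge. After splitting $Z$, we multiply its marks by $3/2$. Then we consider each view, each tall task $j$ with cell $Z$, and each child $c$ cut by $j$. The set $P_j\cap c$ is a proper prefix or suffix of $c$. We put a mark of weight $x_j$ on the end edge of $P_j$ that lies in $c$.

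Each such rectangle contains the point of height $u(Z)$ over the first or the last edge of $c$. By (6), the new marks in $c$ weigh at most $2$ per view. The initial weight is at most $2$, and $\frac32\cdot\frac{16}2+4=16$. By induction, every node with more than one edge has weight at most $16$.

At level $\Delta$, the initial mark of $j$ weighs at least $16x_j$. This gives (G1) for nodes with more than one edge. For a single edge $e$, apply (6) at $(e,u_e)$.

A node cut by a task $j$ as in (G2) has more than one edge and contains a marked end edge of $P_j$. That mark weighs at least $(3/2)^{K-1}x_j\ge16\Delta^2x_j$. This gives (G2). □

By (G1), the deep tasks of a view form a sparse class.

**Tall tasks.** The next lemma is the link to Tree Packing.

**Lemma 8.** *Given a good dissection of a view, we can build $O(\log K)$ sparse classes and two tree subproblems with the following property. The tall tasks of $I$ that are not captured can be partitioned into six sets, each conflict-free in one of the subproblems.*

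*Proof.* For a tall task $j$, let $Z_0\supseteq\dots\supseteq Z_{\lambda(j)}$ be the nodes containing $P_j$. Let $\mu(j)$ be the least $t$ with $u(Z_t)>\ell_j$. Then $R_j$ contains $P_j\times\{u(Z_t)\}$ for $\mu(j)\le t\le\lambda(j)$.

Order the tall tasks by increasing $\lambda$, breaking ties in favor of longer paths. Suppose that $i=j$, or that $i$ precedes and overlaps $j$. Then $P_i$ is not a proper subset of $P_j$, so it contains an end edge $e$ of $P_j$. The cell of $i$ is therefore $Z_{\lambda(i)}$. If $\lambda(i)<\mu(j)$, then $\ell_i<u(Z_{\lambda(i)})\le\ell_j<b_i$. Thus:

> $(*)$ Either $R_i$ contains $(e,\ell_j+1)$, or $\mu(j)\le\lambda(i)\le\lambda(j)$ and $R_i$ contains $(e,u(Z_t))$ for all $t\in[\mu(i),\lambda(i)]$.

*Tasks with $\lambda-\mu<K$.* Group them by the power of two $L$ with $L\le\lambda-\mu+1<2L$. Suppose that $i$ and $j$ are in the same group and the second case of $(*)$ holds. Then $[\mu(i),\lambda(i)]$ contains $\mu(j)$ or $\mu(j)+L$. So in both cases $R_i$ contains one of six points determined by $j$. By (6), each of these $O(\log K)$ groups is a sparse class.

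*Tasks with $\lambda-\mu\ge K$.* Form two groups according to the parity $\sigma$ of $\lfloor\lambda/K\rfloor$, and fix one group. Its forest has as nodes of depth $t$ the dissection nodes of level $(2t+\sigma)K$. The home $v_j$ is the node of level $K\lfloor\lambda(j)/K\rfloor$ containing $P_j$. This level is at least $\mu(j)$, so $R_j$ contains $P_j\times\{u(v_j)\}$. The children of $v_j$ in the forest lie more than $K$ levels below the cell of $j$.

Let $ch(j)$ be the set of children meeting $P_j$, and $cl(j)$ the set of those cut by $j$. Let $\alpha_j$ be the least depth of a forest ancestor $v$ of $v_j$ with $u(v)>\ell_j$. Set $a_j=\max\{0,\alpha_j-1\}$.

We check that overlapping tasks $i,j$ conflict. Assume $\delta(v_i)\le\delta(v_j)$, and let $c\in ch(i)$ contain a common edge of their paths. If the depths are equal, then $c\in ch(j)$. Otherwise $v_j$ is a descendant of $c$. If $c\in cl(i)$, then $i$ closes $v_j$. If not, then $u(c)\ge b_i>\ell_j$, so $\alpha_j\le\delta(v_i)+1$ and $a_j\le\delta(v_i)$. In each case there is a conflict, so this is a tree subproblem.

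For distinct tasks of the group, write $i\to j$ if $P_j\subseteq c$ for some $c\in cl(i)$. We also make the group a sparse class, with rates
$$\xi_j=\sum_{i:\,i\to j}x_{ij}.$$
Consider the tasks containing a given point over an edge $e$. By the last constraint in (6), their total rate is at most the mass of the tasks $i$ for which some node of $cl(i)$ contains $e$. At most $\Delta$ nodes are involved, so (G2) bounds this mass by $1/\Delta$. For a given $j$, at most $2(\Delta+1)$ points occur in $(*)$. Hence the relevant rates sum to at most $2(\Delta+1)/\Delta\le4$.

Let $I'$ be the set of uncaptured tasks of $I$ in the group. No two of them satisfy $i\to j$; in particular, none closes the home of another. Order $I'$ by the depth of the home, and from left to right within a home. Fix $j\in I'$, and consider an earlier $i\in I'$ that conflicts with $j$.

Suppose first that $v_i=v_j$. Tasks of $I'$ with a common home contain a common height, so their paths are disjoint. The shared child $c$ is therefore the first node of $ch(j)$, and both tasks cut it. Since $j\not\to i$, the path $P_i$ is not contained in $c$, so it contains the first edge of $c$. At most one task $i$ does so.

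Suppose next that $i$ covers $v_j$ and $\delta(v_i)\ge a_j$. Since $i$ does not close $v_j$, we have $P_j\subseteq P_i$. Independence forces $u(v_i)\le\ell_j$, that is, $\delta(v_i)<\alpha_j$. Hence $\delta(v_i)=\alpha_j-1$, which determines $v_i$. At most one task of $I'$ with this home has a path containing $P_j$.

So each task of $I'$ has at most two earlier conflicts. Greedy coloring splits $I'$ into three conflict-free sets. □

**Flat tasks.** We now choose the splitting rule so that the flat tasks can be redrawn.

**Lemma 9.** *We can build $O(1)$ tree subproblems and $O(\log K)$ sparse classes such that the uncaptured tasks of $I$ are covered by $O(1)$ conflict-free sets of these subproblems.*

*Proof.* Apply Lemma 7 to the original view with the following rule. To split $Z$, start with $J=Z$. Remove an edge of minimum capacity from $J$ and make it a child. Of the two remaining sides, make the lighter one a child, if it is nonempty, and continue with the other as $J$. Stop when $J$ is empty. Lemma 8 and (G1) take care of the tall and deep tasks.

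Flat tasks with different cells do not overlap. Indeed, suppose that the cell of $j$ lies in a child $c$ of the cell of $i$, and that $P_i$ meets $c$. Then $c$ has several edges, so it is one of the lighter sides. The path $P_i$ contains an edge adjacent to $c$, and this edge was removed while $c\subseteq J$. Hence $b_i\le u(c)\le\ell_j$.

Fix a node $Z$, and let $e^*$ be its last removed edge. The path of a flat task $j$ with cell $Z$ contains a removed edge; let $e(j)$ be the one removed first. At that moment $P_j\subseteq J$, so $b_j=u_{e(j)}$. We treat the tasks with $e(j)$ equal to or left of $e^*$; the others are symmetric.

List the removed edges up to $e^*$ from left to right as $e_1,e_2,\dots$. They were removed in this order, so their capacities are nondecreasing. Define indices $p_j^-\le p_j\le p_j^+$ by
$$e_{p_j}=e(j),\qquad p_j^-=\min\{t:u_{e_t}>\ell_j\},\qquad p_j^+=\max\{t:e_t\in P_j\}.$$
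Concatenate the lists of all nodes $Z$ and renumber the indices as $1,\dots,N$. On a path with edges $1,\dots,N$, draw these tasks in two ways:

1. edge $t$ has capacity $t$, and $j$ has rectangle $[p_j,p_j^+]\times(p_j^--1,\ p_j]$;
2. edge $t$ has capacity $N+1-t$, and $j$ has rectangle $[p_j^-,p_j]\times(N-p_j^+,\ N+1-p_j]$.

In either drawing, two tasks with $p_i\le p_j$ overlap exactly when
$$p_j\le p_i^+\quad\text{and}\quad p_j^-\le p_i.\tag{7}$$

Both drawings are views. If (7) holds, the original rectangles share the point $(e(j),b_i)$. Conversely, suppose that they overlap originally but (7) fails. Then they come from the same list, and $\ell_j<b_i$ gives $p_j^-\le p_i$. So $p_j>p_i^+$. The original path of $i$ ends before $e_{p_i^++1}$, and that of $j$ starts after $e_{p_j-1}$. Hence $p_j=p_i^++1$. In an independent set of a new drawing the indices $p_j$ are distinct. Each of its tasks thus originally overlaps at most one of its tasks with a larger index. The original overlaps form a forest, which is 2-colorable.

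Apply Lemma 7 to these two views. The rule splits an interval into a weighted median edge and its two sides. Lemma 8 and (G1) take care of every task that is tall or deep in at least one of the views.

Consider a task $j$ that is flat in both. Flatness in the first view means that $p_j^-$ lies to the right of the first edge of its cell, so this cell contains $[p_j^-,p_j]$. Likewise, its cell in the second view contains $[p_j,p_j^+]$. The two cells therefore coincide. Neither interval lies in a child, so both contain the median edge of the cell, which must be $p_j$.

If two such tasks overlap, then by (7) each of their cells contains both medians. A strictly deeper cell with several edges cannot contain the median of its ancestor. So the cells are equal and $p_i=p_j$. All tasks with the same index $p_j$ share a point. By (6), the tasks that are flat in both views form a sparse class.

In total we used five views, which gives the claimed counts. □

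*Proof (of Lemma 6).* Given $x$, apply Lemma 9. Solve each tree subproblem by Theorem 3. In each sparse class, form a set $S$ by sampling each task $j$ independently with probability $\xi_j(x)/12$, and keep the sampled tasks that overlap no earlier sampled task. Split each of the resulting sets into two originally independent sets. Let $A$ be the best set obtained.

A conflict-free set of a tree subproblem has value $O(\sqrt{\log\log k})\,\mathbb E f(A)$. For a sparse class, define the linear form $\Lambda=\sum_jf(j\mid S)\,\xi_j$. The captured tasks have value at most $f(S)+\Lambda(x^*)$. Lemma 1(a) gives $\mathbb E\Lambda(x)\le12\,\mathbb E f(S)$. A sampled task is kept with probability at least $1/2$, so Lemma 1(b) gives $\mathbb E f(S)\le4\,\mathbb E f(A)$. Hence the captured tasks have value at most
$$52\,\mathbb E f(A)+\mathbb E[\Lambda(x^*)-\Lambda(x)].$$
Let $r$ be the coefficient vector of the sum of these forms. By subadditivity, (1) holds with $V=f(I)$ and
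$$\rho=O(\sqrt{\log\log k}+\log K)=O(\sqrt{\log\log k}),$$
since $K=O(\log\log k)$. Lemma 2 completes the proof. □

**Approximating subUFP and bagUFP.** Call a task *large* if $d_j>b_j/4$, and *small* otherwise. We use three known facts.

1. A feasible set of large tasks can be partitioned into $8$ independent sets [3, Section 4].
2. A feasible set whose tasks all have $b_j<U$ has total demand less than $2U$ on every edge [3, Proposition 3.3].
3. Consider a subUFP instance satisfying NBA. One can compute in randomized polynomial time a feasible set whose expected value is a constant fraction of the maximum of the multilinear extension of $f$ over the vectors in $[0,1]^T$ that satisfy the capacity constraints [9].

*Proof (of Theorem 1).* Run Lemma 6 for every $k$ from $4$ to $\max\{4,n\}$. By fact 1, the best output is an expected $O(\sqrt{\log\log k})$ approximation of the value of the large tasks of $OPT$.

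For the small tasks we use a standard grouping. Put $j$ in group $t$ if $2^t\le b_j<2^{t+1}$. Give each nonempty group its own copy of the path, with unit capacities, and concatenate the copies. A task $j$ of group $t$ gets demand $d_j/2^{t-1}\le1$, so the new instance satisfies NBA. Its feasible sets are originally feasible, because their demand on an edge $e$ is at most $\sum_{t:\,2^t\le u_e}2^{t-1}\le u_e$.

By fact 2, giving value $1/8$ to each small task of $OPT$ satisfies the new capacity constraints. The multilinear extension at this vector is at least $1/8$ of the value of these tasks. Fact 3 therefore gives a constant approximation for them.

We return the better of the two solutions. The claim follows by subadditivity. □

*Proof (of Theorem 2).* Bags define a partition matroid of rank at most $h$, so it suffices to treat matroids. Let $f(S)$ be the maximum weight of a subset of $S$ that is independent in the matroid. This weighted rank function is monotone submodular, and the greedy algorithm evaluates it. An optimal solution has at most $h$ tasks, and its $f$-value equals its weight. Apply Theorem 1 to obtain $A$, and return a maximum weight subset of $A$ that is independent in the matroid. This subset respects the capacities and has weight $f(A)$. □

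*Remark 1.* Two tasks that attain their bottleneck capacity on the same edge overlap. An independent set of rectangles thus has at most $m$ members. For $m\ge4$, we may therefore replace $k$ and $h$ in the ratios of Theorems 1 and 2 by $\min\{k,m\}$ and $\min\{h,m\}$.
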